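# A Short Proof of Linear Convergence for the Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the easy case of a nonconvex trust region subproblem, gradient descent, continued along the sphere once it reaches the boundary, converges linearly to the global minimizer $s$. Existing proofs show that limit points are stationary, rule out the wrong stationary points, and then invoke a local theorem for the rate. We replace these three steps by one inequality. If $z^{(1)}$ is the coordinate of $z$ along the lowest eigenvector, each step shrinks $\|z-s\|^2/z^{(1)}$ by an explicit factor. The proof takes a few lines and gives a linear bound from the first iteration. A short computation with the Armijo rule then recovers the known asymptotic factor for the function values. No external convergence theorem is used.

## 1 Introduction

Trust region methods (Conn et al., 2000) repeatedly minimize a quadratic over a ball. This subproblem can have saddle points and a non-global local minimum, yet suitably initialized gradient methods solve it globally (Beck & Vaisbourd, 2018; Carmon & Duchi, 2020; Mor et al., 2020). The main theorem of *Better Generalization by Efficient Trust Region Method* (Anonymous, n.d.), which we call the source paper, is of this kind. Its solver takes gradient steps inside the ball and Riemannian gradient steps on the sphere. Its Theorems 3, 7 and 8 together say that, in the nonconvex easy case and with small enough steps, the iterates converge to the global minimizer at an asymptotically linear rate.

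In this paper we prove that theorem by following a single quantity,

$$V(z)=\frac{\|z-s\|^2}{z^{(1)}}.$$

Every step of the solver is an affine map followed by division by a scalar $\rho$. This scalar is the obstacle to a direct analysis: when it is small, the distance to $s$ can grow. But $\rho$ enters the estimates for $\|z-s\|^2$ and for $z^{(1)}$ to the same power, so it cancels in $V$. What remains is a factor smaller than one, which identifies the limit and gives the rate at the same time.

## 2 Background and Related Work

### 2.1 Gradient methods for the subproblem

After scaling the radius to one, the subproblem is

$$\min_{\|z\|\le 1} f(z):=\tfrac12 z^\intercal Hz+g^\intercal z. \tag{1}$$

The shortest earlier convergence proof that we know is in (Carmon & Duchi, 2020, Proposition 2.2, Lemma 3.2 and Proposition 3.1). It treats projected gradient descent in three steps. The iterates preserve a sign, only one stationary point has that sign, and descent and compactness produce stationary limit points. Beck & Vaisbourd (2018) use this scheme for a wider family of methods. Mor et al. (2020) use it for Riemannian gradient descent with steps at most $1/\|g\|$.

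The scheme gives no rate, so a second argument is needed. The source paper quotes stationarity and the local rate from (Absil et al., 2009, Theorems 4.3.1 and 4.5.6). For projected gradient descent, Jiang & Li (2022) obtain local rates from error bounds and a Kurdyka–Łojasiewicz inequality, and they also cover the hard case. Song et al. (2022) take their rate from that result. Wu & Xia (2026) determine the sharp local exponents on general quadrics.

### 2.2 Origins of the ideas used here

The closest argument is the analysis of the cubic-regularized problem in (Carmon & Duchi, 2016; 2020). There $|z^{(1)}|$ grows during a first stage and $\|z-s\|$ contracts during a second. Our potential is a quotient of these quantities, and its analysis needs no stages. Dividing by one eigencoordinate to cancel a normalization is the standard device for the power method (Parlett, 1998). For unit vectors, identity (9) below is the one behind the inequality of Dunkl & Williams (1964). We have not found the potential $V$ or its contraction in earlier work.

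Lemma 1 is classical (Moré & Sorensen, 1983). The constant in Theorem 6 is that of Absil et al. (2009), and we reach it by the gradient domination argument of Polyak (1963). Both are proved here in full.

**Notations:** The symmetric matrix $H\in\mathbb R^{d\times d}$, $d\ge2$, has eigenvalues $\lambda_1\le\dots\le\lambda_d$ and orthonormal eigenvectors $v_i$. We write $z^{(i)}=v_i^\intercal z$, $\beta=\|H\|_{\rm op}$, $B=\beta+\|g\|$ and $\Pi(x)=x/\max\{1,\|x\|\}$. For a unit vector $z$, let

$$\mu(z)=z^\intercal\nabla f(z),\qquad G(z)=\nabla f(z)-\mu(z)z,\qquad R(z,\alpha)=\frac{z-\alpha G(z)}{\|z-\alpha G(z)\|}.$$

Thus $G$ is the Riemannian gradient, $\|G(z)\|\le B$, and $\lambda_1-\|g\|\le\mu(z)\le B$. We abbreviate $\mu_t=\mu(z_t)$ and $G_t=G(z_t)$.

As in the source theorem, we assume throughout that $\lambda_1<0$ and $g^{(1)}\ne0$ (the nonconvex easy case). We orient $v_1$ so that $g^{(1)}<0$.

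## 3 Analysis of the subproblem solver

**Algorithm 1** Two-phase solver (Algorithm 2 of the source paper)

> **Input:** $H$, $g$, $z_0$, step sizes $\eta,\bar\alpha>0$, and constants $\sigma,\tau\in(0,1)$.
>
> **Phase I.** While $\|z_t\|<1$, set $z_{t+1}=\Pi(z_t-\eta\nabla f(z_t))$.
>
> **Phase II.** From then on, set $z_{t+1}=R(z_t,\alpha_t)$, where $\alpha_t$ is the first $\alpha$ among $\bar\alpha,\tau\bar\alpha,\tau^2\bar\alpha,\dots$ such that
> $$f(z_t)-f(R(z_t,\alpha))\ge\sigma\alpha\|G_t\|^2. \tag{2}$$

The step that leaves the ball is projected back, as in the analysis of the source paper. Rule (2) is the Armijo rule of Absil et al. (2009), on which that paper relies. We write $\tau$ for the backtracking factor to keep it distinct from $\beta$.

### 3.1 The global minimum and a potential around it

All proofs for this section are in Appendix A.

**Lemma 1.** *(Global minimum) There are a number $\lambda>-\lambda_1$ and a unit vector $s$ with $\nabla f(s)=-\lambda s$. For every $z$,*

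$$f(z)-f(s)=\tfrac12(z-s)^\intercal(H+\lambda I)(z-s)+\tfrac\lambda2\big(1-\|z\|^2\big). \tag{3}$$

*In particular, $s$ is the unique global minimizer of (1).*

In both phases, the next iterate is a positive multiple of $\gamma z-\nabla f(z)$ for some number $\gamma$. The following lemma treats such steps together, and it is the core of the paper.

**Lemma 2.** *(Contraction) Let $z^{(1)}>0$, $\gamma\ge(\lambda_1+\lambda_d)/2$ and $w=\gamma z-\nabla f(z)$. Let $z_+=w/\rho$, where $\rho$ is either $\|w\|$ or $\max\{\gamma,\|w\|\}$. Then $z_+^{(1)}>0$ and*

$$V(z_+)\le q(\gamma)\,V(z),\qquad\text{where}\quad q(\gamma)=\frac{\gamma-\lambda_1}{\gamma+\lambda}\in[0,1).$$

### 3.2 Convergence of the iterates

The first two assumptions are those of the source paper.

**Assumption 1.** *(Step size in the ball) $0<\eta<1/\beta$.*

**Assumption 2.** *(Starting point) $z_0=-cg/\|g\|$ with $0<c<1$. Hence $z_0^{(1)}=c|g^{(1)}|/\|g\|>0$.*

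Taking $\gamma=1/\eta$ in Lemma 2 gives Theorem 3 of the source paper, now with a rate.

**Theorem 3.** *(Projected gradient descent) Under Assumptions 1 and 2, let $z_{t+1}=\Pi(z_t-\eta\nabla f(z_t))$ for all $t$. Then $z_t^{(i)}g^{(i)}\le0$ for all $i$ and $t$, and*

$$\|z_t-s\|^2\le\frac{4}{z_0^{(1)}}\Big(\frac{1-\eta\lambda_1}{1+\eta\lambda}\Big)^t\qquad\text{for all }t\ge0.$$

A step of phase II has the same form, because

$$z_t-\alpha_tG_t=\alpha_t\big(\gamma_tz_t-\nabla f(z_t)\big),\qquad \gamma_t:=1/\alpha_t+\mu_t. \tag{4}$$

The source paper asks that $\alpha_t$ be small enough for its Theorem 3 to apply, and gives no threshold. By (4), the step size condition of that theorem becomes $\gamma_t>\beta$. We need less.

**Assumption 3.** *(Step size on the sphere) $\gamma_t\ge(\lambda_1+\lambda_d)/2$ throughout phase II.*

This holds whenever $\bar\alpha\le1/B$, since then $\gamma_t\ge\beta+\lambda_1\ge(\lambda_1+\lambda_d)/2$.

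It remains to check that the line search does not return vanishing steps. For distinct unit vectors $y,z$ we have $z^\intercal(y-z)=-\frac12\|y-z\|^2$. The Taylor expansion of $f$ at $z$ therefore reads, exactly,

$$f(y)-f(z)=G(z)^\intercal(y-z)+\tfrac12\kappa(z,y)\|y-z\|^2, \tag{5}$$

where $\kappa(z,y)=u^\intercal Hu-\mu(z)$ and $u=(y-z)/\|y-z\|$.

**Lemma 4.** *(Line search) If (2) rejects $\alpha>0$ at a unit vector $z$, and $y=R(z,\alpha)$, then*

$$\alpha>\frac{2(1-\sigma)}{|\kappa(z,y)|+2\|G(z)\|}\ge\frac{1-\sigma}{2B}. \tag{6}$$

*So the search terminates, and $\alpha_t\ge\alpha_{\min}:=\min\{\bar\alpha,\ \tau(1-\sigma)/(2B)\}$.*

**Theorem 5.** *(Global linear convergence) Under Assumptions 1–3, phase I of Algorithm 1 is finite. With $\Gamma=\max\{1/\eta,\ 1/\alpha_{\min}+B\}$,*

$$\|z_t-s\|^2\le\frac{4}{z_0^{(1)}}\,q(\Gamma)^t\qquad\text{for all }t\ge0.$$

*In phase II, moreover, $f(z_t)-f(s)\le\frac12(\lambda+\lambda_d)\|z_t-s\|^2$.*

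This establishes linear convergence to the global minimizer. Theorem 8 of the source paper also specifies an asymptotic factor for successive function values. Let $\ell$ and $L$ be the minimum and maximum of $u^\intercal(H+\lambda I)u$ over unit vectors $u\perp s$. They are the extreme eigenvalues of the Riemannian Hessian, written $\lambda_{H,\min}$ and $\lambda_{H,\max}$ there. They satisfy $0<\lambda+\lambda_1\le\ell\le L\le\lambda+\lambda_d$.

**Theorem 6.** *(Asymptotic factor) Suppose that the iterates of phase II converge to $s$, as they do in Theorem 5. Let*

$$r_*=1-\min\Big\{2\sigma\bar\alpha\ell,\ 4\sigma(1-\sigma)\tau\frac{\ell}{L}\Big\}.$$

*For each $r\in(r_*,1)$ and all sufficiently large $t$,*

$$f(z_{t+1})-f(s)\le r\big(f(z_t)-f(s)\big).$$

**Remarks:** The distance bound of Theorem 3 holds, with the same proof, for every $0<\eta\le2/\beta$ and every feasible $z_0$ with $z_0^{(1)}>0$. Theorem 6 places no restriction on $\bar\alpha$. The smallness condition of the source paper could also be read as $\alpha_t<1/\beta$, and Appendix B covers that reading.

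## 4 Discussion

For projected gradient descent, Lemmas 1 and 2 give both global convergence and the linear rate. The argument never shows that $f$ decreases, passes to a subsequence, or examines a stationary point other than $s$. It needs no local convergence theorem or error bound.

The two-phase solver requires in addition only a lower bound on the Armijo step, and the constant $r_*$ comes from the same expansion (5) as that bound. The monotonicity of $\|z_t\|$ (Lemma 4 and Theorem 5 of the source paper) and the two theorems of Absil et al. are not used.

The hard case $g^{(1)}=0$ lies outside the source theorem and ours. There the iterates stay orthogonal to $v_1$ and can miss the minimizer.

## References

P.-A. Absil, R. Mahony, and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2009.

Anonymous. Better generalization by efficient trust region method. Manuscript under double-blind review, n.d.

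A. Beck and Y. Vaisbourd. Globally solving the trust region subproblem using simple first-order methods. *SIAM Journal on Optimization*, 28:1951–1967, 2018.

Y. Carmon and J. C. Duchi. Gradient descent finds the cubic-regularized non-convex Newton step. *arXiv:1612.00547*, 2016.

Y. Carmon and J. C. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Review*, 62, 2020. arXiv:2003.04546.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust Region Methods*. SIAM, 2000.

C. F. Dunkl and K. S. Williams. A simple norm inequality. *American Mathematical Monthly*, 71:53–54, 1964.

R. Jiang and X. Li. Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem. *Mathematics of Operations Research*, 47(4):3025–3050, 2022.

U. Mor, B. Shustin, and H. Avron. Solving trust region subproblems using Riemannian optimization. *arXiv:2010.07547*, 2020.

J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4(3):553–572, 1983.

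B. N. Parlett. *The Symmetric Eigenvalue Problem*. SIAM, 1998.

B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

M. Song, Y. Xia, and J. Zheng. On globally solving nonconvex trust region subproblem via projected gradient method. *arXiv:2207.05597*, 2022.

S. Wu and Y. Xia. Sharp gradient exponents for equality-constrained generalized trust-region subproblems. *arXiv:2612.36926*, 2026.

## A Proofs

### A.1 Proof of Lemma 1

*Proof.* The function $\lambda\mapsto\|(H+\lambda I)^{-1}g\|$ is continuous on $(-\lambda_1,\infty)$. It tends to $\infty$ at the left end, because $g^{(1)}\neq0$, and to $0$ at the right end. Choose $\lambda$ where it equals $1$, and put $s=-(H+\lambda I)^{-1}g$.

Expanding $f(z)+\frac\lambda2\|z\|^2$ at its critical point $s$ gives (3). On the ball both terms on the right of (3) are nonnegative, and the first vanishes only at $s$. □

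### A.2 Proof of Lemma 2

*Proof.* Put $a=\gamma-\lambda_1$ and $b=\gamma+\lambda$. The hypothesis on $\gamma$ gives $\|\gamma I-H\|_{\rm op}=a$, and $0\le a<b$. The first coordinate of $w$ is

$$\rho z_+^{(1)}=w^{(1)}=az^{(1)}+|g^{(1)}|>0. \tag{7}$$

In particular $\rho\ge\|w\|>0$ and $z_+^{(1)}>0$. Subtracting $bs=\gamma s-\nabla f(s)$ from $\rho z_+=\gamma z-\nabla f(z)$ gives

$$\rho z_+-bs=(\gamma I-H)(z-s). \tag{8}$$

Since $\|s\|=1$, expanding the squares gives

$$\|\rho z_+-bs\|^2-\rho b\,\|z_+-s\|^2=(b-\rho)\big(b-\rho\|z_+\|^2\big). \tag{9}$$

If $\|z_+\|=1$, the right side is a square. Otherwise $\|z_+\|<1$ and $\rho=\gamma<b$, so both factors are positive. Hence (8) and (9) yield $\rho b\|z_+-s\|^2\le a^2\|z-s\|^2$. Dividing by $b$ times (7) cancels $\rho$:

$$V(z_+)\le\frac{a^2\|z-s\|^2}{b\,\big(az^{(1)}+|g^{(1)}|\big)}\le\frac ab\,V(z).\qquad\square$$

### A.3 Proof of Theorem 3

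*Proof.* Each step is that of Lemma 2 with $\gamma=1/\eta>\beta$ and $\rho=\max\{\gamma,\|w\|\}$. Since $0<z_t^{(1)}\le1$ and $\|z_0-s\|\le2$,

$$\|z_t-s\|^2\le V(z_t)\le q(\gamma)^t\,V(z_0)\le 4q(\gamma)^t/z_0^{(1)}. \tag{10}$$

The sign statement, which we do not use, follows by induction from $\rho z_{t+1}^{(i)}g^{(i)}=(\gamma-\lambda_i)z_t^{(i)}g^{(i)}-(g^{(i)})^2$. □

### A.4 Proof of Lemma 4

*Proof.* Write $G=G(z)$, which is nonzero because $\alpha$ was rejected, and $\kappa=\kappa(z,y)$. Since $G\perp z$, we have $y=(z-\alpha G)/n$ with $n=\sqrt{1+\alpha^2\|G\|^2}$. Thus

$$G^\intercal(y-z)=-\frac{\alpha\|G\|^2}{n},\qquad \|y-z\|^2=\frac{2(n-1)}n\le\frac{n^2-1}{n}=\frac{\alpha^2\|G\|^2}{n}.$$

By (5) and the failure of (2),

$$\frac{\alpha\|G\|^2}{n}\Big(1-\frac{\alpha|\kappa|}2\Big)\le f(z)-f(y)<\sigma\alpha\|G\|^2.$$

So $1-\alpha|\kappa|/2<\sigma n\le\sigma+\alpha\|G\|$, which is the first inequality in (6). The second follows from $|\kappa|\le2B$ and $\|G\|\le B$. Finally, either $\alpha_t=\bar\alpha$ or $\alpha_t/\tau$ was rejected. □

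### A.5 Proof of Theorem 5

*Proof.* As long as $\|z_t\|<1$, no projection has acted. With $h=g^{(1)}/\lambda_1>0$ we then have

$$1+h>z_t^{(1)}+h=(1-\eta\lambda_1)^t\big(z_0^{(1)}+h\big).$$

Since $1-\eta\lambda_1>1$, phase I ends. (Taking logarithms gives the bound in Lemma 6 of the source paper.)

Lemma 2 applies to every step. In phase I, $\gamma=1/\eta\le\Gamma$. In phase II, by (4) and Assumption 3, it applies with $\rho=\|w\|$ and $\gamma=\gamma_t$, and $\gamma_t\le\Gamma$ by Lemma 4. The function $q$ is increasing, so (10) holds with $q(\Gamma)$. The bound on function values is (3) with $\|z_t\|=1$. □

### A.6 Proof of Theorem 6

*Proof.* Put $\Delta_t=f(z_t)-f(s)$. We may assume $z_t\ne s$ for all $t$, since otherwise the sequence is eventually equal to $s$.

Let distinct unit vectors $y,z$ tend to $s$. Then $\mu(z)\to-\lambda$. Also $u=(y-z)/\|y-z\|$ is orthogonal to $y+z$, so $u^\intercal s\to0$. Hence

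$$\ell-o(1)\le\kappa(z,y)\le L+o(1). \tag{11}$$

First take $z=z_t$ and $y=s$. For large $t$ we have $\kappa=\kappa(z_t,s)>0$, and (5) gives

$$\Delta_t\le\|G_t\|\,\|z_t-s\|-\tfrac\kappa2\|z_t-s\|^2\le\frac{\|G_t\|^2}{2\kappa}.$$

Thus $\|G_t\|^2\ge(2\ell-o(1))\Delta_t$.

Next, $G_t\to G(s)=0$, so the trial points $R(z_t,\alpha)$ tend to $s$ uniformly in $\alpha\le\bar\alpha$. Either $\alpha_t=\bar\alpha$ or $\alpha_t/\tau$ was rejected. So (6) and (11) give

$$\alpha_t\ge\min\{\bar\alpha,\ 2\tau(1-\sigma)/L\}-o(1).$$

Inserting both estimates in (2) yields

$$\Delta_{t+1}\le\Delta_t-\sigma\alpha_t\|G_t\|^2\le\big(r_*+o(1)\big)\Delta_t.\qquad\square$$

## B Supplementary Result on Longer Steps

Nothing above depends on this appendix. It covers the condition $\alpha_t<1/\beta$, as well as the condition $\alpha_t\le1/\|g\|$ of Mor et al. (2020). The proof is a quantitative form of the sign argument recalled in Section 2.1.

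**Proposition 1.** *Under Assumptions 1 and 2, suppose that $\alpha_t\le\max\{1/\beta,\,1/\|g\|\}$ throughout phase II. Then $z_t\to s$, so the conclusion of Theorem 6 holds.*

*Proof.* As in A.5, phase I ends at a point with positive first coordinate. We claim that $\mu_t\le\lambda_1$ for all large $t$. By (2) and Lemma 4, $\sum_t\|G_t\|^2<\infty$, so $G_t\to0$.

Suppose first that $z_t^{(1)}>0$ for all $t$. Then $\mu_t>\lambda_1$ implies

$$G_t^{(1)}=(\lambda_1-\mu_t)z_t^{(1)}+g^{(1)}<g^{(1)}<0,$$

which is impossible for large $t$.

Otherwise $z_k^{(1)}>0\ge z_{k+1}^{(1)}$ for some $k$ in phase II. The first coordinate of (4) then forces $\gamma_k<\lambda_1$, that is, $\mu_k<\lambda_1-1/\alpha_k$. Since $\mu_k\ge\lambda_1-\|g\|$, we get $\alpha_k>1/\|g\|$. Hence $\alpha_k\le1/\beta$ and $\mu_k<\lambda_1-\beta$. Now $\mu(z)=f(z)+\frac12z^\intercal Hz$, and $f(z_t)$ does not increase in phase II. Therefore $\mu_t\le\mu_k+\beta<\lambda_1$ for all $t\ge k$, and the claim holds.

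When $\mu_t\le\lambda_1$, the last term of (5) is nonnegative at $z=z_t$. Taking $y=s$ gives $f(z_t)-f(s)\le2\|G_t\|\to0$, and (3) gives $z_t\to s$. □
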